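# Escaping several moving sensing balls: The value for unequal teams in common view and a sharp radius threshold for two pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of pursuers with spherical sensors tries to keep a faster evader detected for as long as possible. All players have simple motion. For two identical pursuers in the plane, Rubio and Ruiz proved that the value is a geometric escape time $U$: the infimum of the horizons at which the evader's reachable ball is not covered by the expanded sensing balls. We extend this theorem in two ways, in every dimension $n\ge2$. First, $U$ is the value for any number of pursuers, with arbitrary radii and arbitrary speeds below the evader's, provided that each of them senses the evader initially. Second, for two pursuers of equal speed, $U$ is the value at every state if and only if the imbalance of their radii does not exceed an explicit positive threshold. In both settings where the formula is proved, the pursuers secure $U-\varepsilon$ from sampled positions with a sufficiently small fixed delay. For three identical pursuers the formula fails at some states.

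*Keywords:* Pursuit–evasion games, differential games, multiple pursuers, sensing, information delay

## 1. Introduction

A faster intruder eventually escapes any finite team of mobile sensors. An upper bound on the escape time is easy to obtain: let each sensing region grow at the speed of its platform, and wait until the intruder can reach a point outside all of them. This bound credits every sensor with moving in all directions at once. A real sensor must choose one direction, so it is not clear when a team can attain the bound.

Rubio and Ruiz [1] proved that two identical pursuers in the plane always attain it. They left open the cases of unequal pursuers and larger teams, and asked whether the guarantee survives a reaction delay. This paper addresses these questions.

**Main result.** Pursuer $i$ has speed $v_i$ and sensing radius $R_i$. The evader has speed $\mu>\max_iv_i$, and the game is played in $\mathbb R^n$, $n\ge2$. With $B(P,r)$ the closed ball, put
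$$U=\inf\Big\{\tau\ge0:\ B(E,\mu\tau)\not\subset\bigcup_iB(P_i,R_i+v_i\tau)\Big\}.$$

> *If every pursuer senses the evader initially, then $U$ is the value, whatever the number of pursuers, their speeds and their radii (Theorem 1). For two pursuers of unit speed, $U$ is the value at every state if and only if $|R_1-R_2|/(R_1+R_2)\le\eta_*(\mu)$, where $\eta_*(\mu)\in(0,1)$ is given by (16) (Theorem 2).*

The value theorems of [1] correspond to $n=2$ and $R_1=R_2$. The admissible range is wide: at $\mu=2$, the radii may differ by a factor of about $14.1$.

**Related work.** The closest work is [1]. We take from it the escape time, the time budget imposed at all horizons, and the notions of fold and tie. We also adapt its response at a fold and its opening moves, which combine a smaller sensing radius with a motion toward the contact point. Its lower bound rests on mirror-symmetric pursuer motions, which are unavailable here. Our proofs do not use its theorems.

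Braun et al. [2] give partial solutions for two pursuers with equal radii against an evader of bounded turning rate. Weintraub et al. [3] solve the problem of one observer and a faster target on a known straight course. Games of fixed duration whose payoff is the terminal distance to the nearest pursuer are solved by Pashkov and Terekhov [4] for two pursuers, and by Ibragimov [5] for several pursuers with integral constraints. Those games do not require detection at intermediate times. Games in which an open-loop bound equals the value are classically called regular [6].

Three of our tools are standard in spirit. Responses that depend only on the evader's current heading are familiar from parallel pursuit [7]. The reduction of a game with delay to one without delay goes back at least to Chernous'ko [8]. Lemma 3 is a Danskin-type estimate [9]. We prove the versions that we need.

**Contributions.**

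1. *Arbitrary teams in common view.* When all pursuers sense the evader initially, each can guard a fixed cone of escape directions by a closed-form response. The pursuers need no communication after the start.
2. *A sharp threshold for two pursuers of equal speed.* The formula can fail at a fold or at a tie. We compute the threshold for each mechanism and prove that there is no other obstruction.
3. *Sampling and delay.* In common view, and for pairs within the threshold, one rule with a fixed delay secures $U-\varepsilon$ against all evaders. This answers the first open problem of [1].
4. *Failure for three pursuers.* The formula fails for three identical pursuers at states arbitrarily close to common view.

| Result | Domain ($n\ge2$) | Content |
|---|---|---|
| Theorem 1 | Any team, common view | The value is $U$; a delay $\delta$ costs $O(\delta)$. |
| Theorem 2 | Two pursuers of equal speed | The value is $U$ at all states exactly when $\eta\le\eta_*$. |
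| Theorem 3 | The same, with $\eta\le\eta_*$ | Delayed and positional rules secure a time that tends to $U$. |
| Proposition 2 | Three identical pursuers | The value is smaller than $U$ at some states. |

Our fixed-speed pursuer strategies are $\varepsilon$-optimal. For identical pursuers in the plane, [1] also proves that an exactly optimal one exists. We do not extend that statement.

**How the proofs fit together.** The upper bound is elementary. For the lower bounds we first let the pursuers move below their full speed. Lemma 2 then handles common view directly. For two pursuers, Lemmas 3–6 show that all tight constraints can be protected simultaneously to first order, and Lemma 7 integrates this statement. Lemma 1 restores full speed and introduces the delay, at the price of slightly smaller radii. This price vanishes in the limit, by scaling in common view and by Lemma 8 for pairs.

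**Organization.** Section 2 defines the game, and Section 3 treats common view. Section 4 analyzes the contacts of two pursuers, and Section 5 proves Theorems 2 and 3. Section 6 gives examples, and Section 7 lists open problems. The appendices contain two estimates and the sharpness of the threshold.

## 2. Problem formulation

### 2.1. Dynamics and payoff

The pursuers $P_1,\dots,P_N$ and the evader $E$ move in $\mathbb R^n$, $n\ge2$, according to
$$\dot P_i=v_iu_i,\qquad \dot E=\mu e,\qquad |u_i|=|e|=1,\qquad 0<v_i<\mu,\tag{1}$$
with measurable controls. As an auxiliary device we also use *relaxed* pursuer controls, with $|u_i|\le1$.

The state is $z=(P_1,\dots,P_N,E)$, and $d_i=|E-P_i|$. Pursuer $i$ senses the evader when $d_i\le R_i$, where $R_i>0$. The state is *in common view* if $d_i\le R_i$ for every $i$. The evader minimizes, and the pursuers maximize,
$$t_f=\inf\{t\ge0:\ d_i(t)>R_i\text{ for all }i\}.$$
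Positions without a time argument refer to the state under discussion. Symbols introduced inside a proof are local to it.

### 2.2. Strategies and value

A strategy is nonanticipative if its output on $[0,t]$ depends only on the opponent's control on $[0,t]$, up to null sets. Let $\mathcal B$ and $\mathcal A$ range over the nonanticipative strategies of the pursuers and of the evader. As in [1], put
$$V_P=\sup_{\mathcal B}\inf_e t_f(e,\mathcal B[e]),\qquad V_E=\inf_{\mathcal A}\sup_u t_f(\mathcal A[u],u).\tag{2}$$

### 2.3. Attainable sensing balls

A horizon $\tau\ge0$ is *covered* if
$$B(E,\mu\tau)\subset\bigcup_iB(P_i,R_i+v_i\tau).\tag{3}$$
The balls on the right are the *expanded balls*, and $U(z)$ is the infimum of the uncovered horizons. For the game of [1] this agrees with the definition given there.

Large horizons are uncovered, and failure of (3) persists under small changes of $(z,\tau)$. Hence $U$ is finite and upper semicontinuous. If $U>0$, every horizon in $[0,U]$ is covered.

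**Proposition 1 (Elementary bounds).**

(i) *If $\tau$ is uncovered, a constant heading gives $t_f\le\tau$ against all relaxed pursuer controls. Hence $V_P,V_E\le U$.*

(ii) *If a relaxed nonanticipative pursuer strategy guarantees $t_f\ge s$, then $U(z(t))\ge s-t$ along each of its plays.*

*Proof.* For (i), the evader runs to an uncovered point and arrives by time $\tau$, when no pursuer can sense that point. If (ii) failed at time $t$, the evader could apply (i) from $z(t)$ and escape before $s$. ∎

### 2.4. Sampling, delay, and full speed

Fix $0<\theta\le\delta<\min_iR_i/v_i$, and put
$$\gamma=1-\delta\max_i\frac{v_i}{R_i},\qquad c_i=(1-\gamma)R_i\ge v_i\delta.\tag{4}$$
Let $U^\gamma$ be the escape time for the radii $\gamma R_i$.

A *$(\theta,\delta)$-rule* is a pursuer strategy for (1) that uses only the initial state and the samples $E(j\theta)$, $j\ge1$. It receives each sample with latency $\delta-\theta$. If such a rule guarantees $t_f\ge T$, then $V_P\ge T$. Also $V_E\ge T$: against any $\mathcal A$, the rule determines a play successively on $[0,\delta]$, $[\delta,\delta+\theta]$, and so on.

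**Lemma 1 (Waypoints).** *For each $j\ge0$ with $j\theta<T$, let $p^j=(p^j_1,\dots,p^j_N)$ satisfy $U^\gamma(p^j,E(j\theta))\ge T-j\theta$.*

(i) *If each pursuer $i$ is within $c_i-v_i\delta$ of $p_i^j$ at time $j\theta+\delta$, then $t_f\ge T$.*

(ii) *A $(\theta,\delta)$-rule achieves this if $p^j$ depends only on $z$ and the samples up to time $j\theta$, and $|p^0_i-P_i|\le c_i$, $|p_i^j-p_i^{j-1}|\le v_i\theta$.*

*Proof.* Let $t=j\theta+\tau<T$ with $0\le\tau<\theta$. The horizon $\tau$ is covered from $(p^j,E(j\theta))$, so $|E(t)-p_i^j|\le\gamma R_i+v_i\tau$ for some $i$. Moreover
$$|P_i(t)-p_i^j|\le c_i-v_i\delta+v_i(\delta-\tau)=c_i-v_i\tau.$$
The two bounds add up to $R_i$, which proves (i).

For (ii), pursuer $i$ uses $[0,\delta]$ to come within $c_i-v_i\delta$ of $p_i^0$. During $[(j-1)\theta+\delta,\,j\theta+\delta]$ it then makes the displacement $p_i^j-p_i^{j-1}$. A displacement of length at most $L$ is realized by two segments of total length exactly $L$, so it can move at full speed throughout. ∎

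## 3. The value in common view

### 3.1. The pursuer response

Consider one pursuer, and drop its index. Put the evader at $0$ and the pursuer at $-da$, with $|a|=1$ and $0\le d\le R$. Fix $s>0$ and let
$$\rho=\mu s,\qquad r=R+vs,\qquad C=\{Q:\ |Q|=\rho,\ |Q+da|\le r\}.$$
Suppose that the cap $C$ has more than one point. If it is the whole sphere, set $u(e)=e$. Otherwise $C$ is cut out by $a\cdot Q\le x_0$, where $x_0=(r^2-d^2-\rho^2)/(2d)$, and we set
$$u(e)=\begin{cases}\dfrac{\rho e+(d+\ell)a}{r-\ell},\quad \ell=\dfrac{d(x_0-\rho\,a\cdot e)}{r+d+x_0},&x_0\ge0,\\[3mm] b+(1-|b|^2)\dfrac{e+b}{|e+b|^2},\quad b=\dfrac{da}{r+\rho},&x_0<0.\end{cases}\tag{5}$$
The second map is a classical Möbius transformation of the sphere.

**Lemma 2 (Guarding a cone).** *The response $u(e)$ satisfies $|u(e)|\le1$. For every evader control, it senses the evader at each time $t\le s$ at which $E(t)$ is a nonnegative multiple of a point of $C$.*

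*Proof.* If $C$ is the whole sphere, then $d+\rho\le r$, and the range is at most $d+(\mu-v)t\le R$. In the other cases we find affine maps $y(Q)\in\mathbb R^n$ and $\omega(Q)\in\mathbb R$ such that $u(e)=y(\rho e)/\omega(\rho e)$ and
$$\begin{aligned}&|y|\le\omega,\quad \omega\ge vs&&\text{on }|Q|=\rho,\\ &|Q+da-y|+\omega\le r&&\text{on }C\cup\{0\}.\end{aligned}\tag{6}$$

*These inequalities suffice.* Let $\bar Q$ and $\bar u$ be the averages of $\rho e$ and $u$ over $[0,t]$. Averaging $y-vsu=(\omega-vs)u$ gives $|y(\bar Q)-vs\bar u|\le\omega(\bar Q)-vs$.

Since $\bar Q=sE(t)/t$ and $|\bar Q|\le\rho$, the point $\bar Q$ lies on a segment from $0$ to $C$. By convexity, the second line of (6) holds at $\bar Q$. Hence $|\bar Q+da-vs\bar u|\le r-vs=R$. Finally,
$$E(t)-P(t)=\Big(1-\frac ts\Big)da+\frac ts\big(\bar Q+da-vs\bar u\big)$$
is a convex combination of two vectors of norm at most $R$.

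*Large caps, $x_0\ge0$.* Write $x=a\cdot Q$ and $\ell=d(x_0-x)/(r+d+x_0)$. Take $y=Q+(d+\ell)a$ and $\omega=r-\ell$. On $C\cup\{0\}$ we have $\ell\ge0$, so the second line of (6) is an equality. On the sphere, $\ell\le d\le R$ because $\rho\le r+d$, so $\omega\ge vs$. There also
$$\omega^2-|y|^2=2d(x_0-x)-2\ell(r+d+x)=2\ell(x_0-x)\ge0.$$

*Small caps, $x_0<0$.* Put $r_\pm=r\pm d$, $k=(r_++\rho)/(r_-+\rho)\ge1$, and $\kappa=vk/\mu$. With $\perp$ denoting the component orthogonal to $a$, define
$$\omega+a\cdot y=\kappa k(\rho+x),\qquad \omega-a\cdot y=\frac\kappa k(\rho-x),\qquad y^\perp=\kappa Q^\perp.$$
On the sphere, $|y|=\omega\ge\kappa\rho/k=vs$. Since $k=(1+|b|)/(1-|b|)$, the quotient $y/\omega$ is the map in (5).

We have $\rho^2>r_+r_-$, so $k^2\le r_+/r_-$. Together with $r_-\ge vs$, this gives $\kappa\le1$ and $vsk^2\le r_+$. The second line of (6) is equivalent to $Z_\pm\ge0$ and $Z_+Z_-\ge(1-\kappa)^2|Q^\perp|^2$, where
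$$Z_+=r_++x-\kappa k(\rho+x),\qquad Z_-=r_--x-\frac\kappa k(\rho-x).$$
At $Q=0$ we get $Z_+=r_+-vsk^2\ge0$ and $Z_-=r_--vs\ge0$. On $C$ we use
$$r_++x-k(\rho+x)=\frac{2d(x_0-x)}{r_-+\rho}\ge0,\qquad r_--x-\frac{\rho-x}k=\frac{2d(x_0-x)}{r_++\rho}\ge0.$$
Thus $Z_\pm\ge(1-\kappa)k^{\pm1}(\rho\pm x)$, and the product is at least $(1-\kappa)^2|Q^\perp|^2$. ∎

### 3.2. The theorem

In common view, let $t_i(e)$ be the largest $t\ge0$ with $|E+\mu te-P_i|\le R_i+v_it$. It is the larger root of a quadratic equation.

**Theorem 1 (Common view).** *Let $n\ge2$, $N\ge1$, $R_i>0$ and $0<v_i<\mu$. At every state in common view,*
$$V_P=V_E=U=\min_{|e|=1}\max_it_i(e).\tag{7}$$
*If $U>0$, the relaxed responses of Lemma 2 with $s=U$ guarantee $t_f\ge U$. For $0<\theta\le\delta<\min_iR_i/v_i$, a $(\theta,\delta)$-rule guarantees*
$$t_f\ge\Big(1-\delta\max_i\frac{v_i}{R_i}\Big)U.$$

*Proof.* Every expanded ball contains $E$, so (3) holds if and only if the sphere of radius $\mu\tau$ about $E$ is covered. By convexity, the inequality defining $t_i(e)$ holds exactly on $[0,t_i(e)]$. This proves the last equality in (7).

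Let $s=U>0$. The caps of the pursuers cover the sphere. They are closed, so the caps with more than one point already cover it. Lemma 2 then gives detection on $[0,U]$.

Now let $p_i^0=E+\gamma(P_i-E)$, so that $|p_i^0-P_i|\le c_i$. By scaling, $(p^0,E)$ is in common view for the radii $\gamma R_i$, and $U^\gamma(p^0,E)=\gamma U$. Join successive samples of the evader by paths of speed $\mu$. Run the relaxed strategy of the scaled game against this path, and let $p^j$ be the resulting positions at time $j\theta$.

By Proposition 1(ii), Lemma 1 applies with $T=\gamma U$. Letting $\delta\to0$ gives $V_P,V_E\ge U$, and Proposition 1(i) gives equality. ∎

## 4. Contacts of two pursuers

In Sections 4 and 5 and in the appendices,
$$N=2,\qquad v_1=v_2=1,\qquad R_1\ge R_2,\qquad \eta=\frac{R_1-R_2}{R_1+R_2},\qquad m=\mu^2-1.$$
We call $\eta$ the *imbalance*.

### 4.1. The time budget and a first-order test

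For a budget $s\ge0$, define the Lipschitz function
$$W(z,s)=\max_{0\le\tau\le s}\ \max_{Q\in B(E,\mu\tau)}\ \min_i\big(|Q-P_i|-R_i-\tau\big).\tag{8}$$
For $s>0$, we have $W\le0$ if and only if $U\ge s$.

Pursuer $i$ *suffices* if $d_i\le R_i-(\mu-1)s$. Call $(z,s)$ *cooperative* if $s>0$, $W(z,s)=0$, neither pursuer suffices, and $z$ is not in common view. A maximizer $(Q,\tau)$ in (8) is then a *contact*. It is *terminal* if $\tau=s$, and a *fold* otherwise.

Given a heading $e$ and relaxed headings $u_i$, write $z_\varepsilon=(P_1+\varepsilon u_1,P_2+\varepsilon u_2,E+\mu\varepsilon e)$.

**Lemma 3 (First-order test).** *Let $(z,s)$ be cooperative.*

(i) *Every contact has $\tau>0$ and lies on both expanded spheres. Let $n_i=(Q-P_i)/(R_i+\tau)$ and $e_*=(Q-E)/(\mu\tau)$.*

(ii) *Every contact has $|e_*|=1$ and a multiplier. This means weights $\beta_i\ge0$ with sum one such that $w=\sum\beta_in_i$ satisfies $w=|w|e_*$ and $\mu|w|\ge1$, with $\mu|w|=1$ at a fold.*

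(iii) *We have $W(z_\varepsilon,s-\varepsilon)\le o(\varepsilon)$ as $\varepsilon\downarrow0$ if every contact and multiplier satisfy*
$$\sum\beta_i(1-n_i\cdot u_i)\le\mu|w|(1-e_*\cdot e).\tag{9}$$

*Proof.* (i) Suppose that only the $i$th term in (8) vanishes at a contact. The contact is then a local maximum of that term. If $\tau<s$, moving $(Q,\tau)$ in the direction $(\mu n_i,1)$ increases the term, so $\tau=s$. In dimension $n\ge2$, a local maximum of $|Q-P_i|$ on a ball is global. Hence pursuer $i$ suffices, a contradiction. A contact with $\tau=0$ would now give common view.

(ii) Write $Q=E+\mu s\chi$ and $\tau=s\chi_0$, where $X=(\chi,\chi_0)$ ranges over the convex set $K=\{|\chi|\le\chi_0\le1\}$. Let $f_i(\varepsilon,X)$ be the $i$th term in (8) for $(z_\varepsilon,s-\varepsilon)$. It is smooth near $(0,X)$ when $X$ is a contact.

At a contact, $\min_i\nabla_Xf_i\cdot Y\le0$ for all $Y$ in the cone generated by $K-X$. By the minimax theorem, there are weights with $\sum\beta_i\nabla_Xf_i\cdot Y\le0$ on that cone. This says that $X$ maximizes $\mu w\cdot\chi-\chi_0$ on $K$. Since $\chi_0>0$, it is equivalent to the conditions in (ii).

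(iii) Take $\varepsilon_k\downarrow0$ along which $W(z_{\varepsilon_k},s-\varepsilon_k)/\varepsilon_k$ tends to its upper limit $L$ and maximizers $X_k$ converge to a contact $X$. For $Y=\kappa(X'-X)$ with $X'\in K$ and $\kappa\ge0$, evaluate $\min_if_i(0,\cdot)\le0$ at $X_k+\varepsilon_k\kappa(X'-X_k)\in K$. This gives
$$L\le\max_i\big(\partial_\varepsilon f_i-\nabla_Xf_i\cdot Y\big).$$
Take the infimum over $Y$ and apply the minimax theorem again. For some multiplier,
$$L\le\sum\beta_i\partial_\varepsilon f_i=\mu w\cdot e-\sum\beta_in_i\cdot u_i-(\mu|w|-1).$$
The right-hand side is nonpositive by (9). ∎

### 4.2. Terminal contacts and folds

Let $(z,s)$ be cooperative. At horizon $s$, the two expanded balls cover the evader's ball, and neither does so alone. They are therefore not nested. Their interiors meet, because a ball with one point removed is connected. So their spheres cross transversally in a *rim* of radius $h>0$ around the *axis* $P_1P_2$.

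By Lemma 3, terminal contacts, if there are any, are the rim points nearest to $E$. There is one if $E$ is off the axis. If $E$ is on the axis, they fill the rim, and we speak of a *tie*.

At a terminal contact $Q'$, write $r_i'=R_i+s$, $n_i'$ and $e_L$ for the radii, normals and heading. The multiplier is unique. Dividing its entries by $r_i'$ and normalizing gives weights $\lambda_i\ge0$ with sum one such that
$$\sum\lambda_i(Q'-P_i)=\alpha(Q'-E),\qquad\alpha>0.\tag{10}$$
Comparing components orthogonal to the axis shows that $\alpha\ge1$. At a tie, $\alpha=1$ and $E=\sum\lambda_iP_i$. Condition (9) becomes
$$\sum\lambda_ir_i'(1-n_i'\cdot u_i)\le\alpha\mu^2s(1-e_L\cdot e).\tag{11}$$

At a fold $(Q_F,\tau)$, write $r_i=R_i+\tau$, $n_i$ and $e_F$. Here $\sum\beta_in_i=e_F/\mu$ has norm less than one. Hence $n_1\ne n_2$, and the $\beta_i$ are positive and unique. Condition (9) becomes
$$\sum\beta_i(1-n_i\cdot u_i)\le1-e_F\cdot e.\tag{12}$$

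For a point $Q=Q_F+q$ at horizon $\tau+t$, put
$$\xi_i=t-n_i\cdot q,\qquad \xi=\sum\beta_i\xi_i=t-\frac{e_F\cdot q}\mu,\qquad\sigma=|q|^2-t^2.$$
Expanding the squares gives
$$|Q-P_i|^2-(r_i+t)^2=\sigma-2r_i\xi_i,\qquad |Q-E|^2-\mu^2(\tau+t)^2=\sigma-mt^2-2\mu^2\tau\xi.\tag{13}$$
On both expanded spheres, $\xi_i=\sigma/(2r_i)$, and the second expression equals $H\sigma-mt^2$, where
$$H=1-\mu^2\tau\sum\frac{\beta_i}{r_i}.\tag{14}$$

**Lemma 4 (Structure of folds).** *There is at most one fold. Suppose that there is one.*

(i) *The evader is on the axis if and only if $n_1=-n_2$.*

(ii) *Every vector $y$ with $n_1\cdot y=n_2\cdot y=1$ satisfies $H(|y|^2-1)>m$.*

(iii) *If there is also a terminal contact, then $H>0$, and at that contact $\xi_i>0$ and*
$$\xi_1+\xi_2\le t(1-n_1\cdot n_2).\tag{15}$$

*Proof.* Consider a fold and any other contact, with normals $\tilde n_i$. We have $\xi_i=(r_i+t)(1-n_i\cdot\tilde n_i)\ge0$. If $\sigma=0$, then $\tilde n_i=n_i$, so $q=tn_1=tn_2$ and $(q,t)=0$. Hence $\sigma>0$, $\xi_i>0$, and $H\sigma=mt^2$. We show that $t>0$. This proves uniqueness, since of two folds each would be later than the other.

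*Opposite normals.* If $n_1=-n_2$, then $2t=\xi_1+\xi_2>0$. Thus $H>0$, (15) is an equality, and (ii) is vacuous. The points $P_1,P_2,Q_F,E$ are collinear.

*Independent normals.* Let $a,b$ be the vectors in the span of $n_1,n_2$ with $n_i\cdot a=1$ and $n_i\cdot b=1/r_i$. Then $a=(n_1+n_2)/(1+n_1\cdot n_2)$, $|a|>1$, and $a\cdot b>0$. Put $y(\zeta)=a-\zeta b$.

When $\zeta>0$ and $|y(\zeta)|>1$, the point
$$t=\frac{2\zeta}{|y(\zeta)|^2-1},\qquad q=t\,y(\zeta)$$
lies on both expanded spheres. For small $\zeta$ it cannot lie in the evader's open ball, by Lemma 3(ii). So $H(|y(\zeta)|^2-1)\ge m$. Since $|y(\zeta)|<|a|$ for small $\zeta$, we get $H>0$ and $H(|a|^2-1)>m$. This proves (ii), because $a$ is the shortest of the vectors in question.

Any other contact now has $t\ne0$. The projection of $q/t$ on the span is $y(\zeta')$, where $\zeta'=\sigma/(2t)=mt/(2H)$. Therefore $H(|y(\zeta')|^2-1)\le m$, which forces $|y(\zeta')|<|a|$ and $\zeta'>0$. So $t>0$. If $E$ were on the axis, reflecting $Q_F$ in the axis would give another contact with $t=0$. This proves (i).

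Finally, let the other contact be terminal. Let $\zeta_0\le\zeta'$ be the first positive root of $H(|y(\zeta)|^2-1)=m$. It yields a contact at a time $2H\zeta_0/m\in(0,t]$ after the fold. That contact is not a fold, so $\zeta_0=\zeta'$.

Write $y(\zeta)=y_1n_1+y_2n_2$. Both coefficients are positive at $\zeta=0$. If one of them first vanished in $(0,\zeta']$, we would have $|y|=n_i\cdot y\le1$ for some $i$, whereas $|y|>1$ on that interval. Hence $y_1+y_2\ge|y|>1$ at $\zeta'$, and
$$\xi_1+\xi_2=t\big[2-(1+n_1\cdot n_2)(y_1+y_2)\big]\le t(1-n_1\cdot n_2).\qquad∎$$

### 4.3. The two thresholds

For $1<\rho\le\mu$, put
$$k_\mu(\rho)=\frac{\mu\rho-1}{\sqrt{\rho^2-1}}-(\mu-1)>0.$$
Define $\eta_*=\min\{\eta_F,\eta_T\}$, where
$$\eta_F=\frac{\sqrt{5\mu^2-4}-\mu}2,\qquad \frac1{\eta_T}=1+\max_{1<\rho\le\mu}\Big(1-\frac\rho\mu\Big)\Big(\frac1{k_\mu(\rho)^2}-1\Big).\tag{16}$$
Thus $\eta\le\eta_F$ means $\eta^2+\mu\eta\le m$. The maximum is attained and positive, because $k_\mu(\rho)\to\infty$ as $\rho\downarrow1$ and $k_\mu(\mu)<1$. Hence $0<\eta_*<1$.

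When a fold and a terminal contact coexist, let $\Delta_i$ be the angle between $n_i$ and $n_i'$, and let $\Delta$ be the angle between $e_F$ and $e_L$. With $\xi_i$ and $\xi$ evaluated at the terminal contact,
$$r_i'(1-\cos\Delta_i)=\xi_i,\qquad s(1-\cos\Delta)=\xi.$$
These angles lie in $(0,\pi)$ by Lemma 4(iii). Put $A_i=\tan^2(\Delta_i/2)$ and $A=\tan^2(\Delta/2)$.

**Lemma 5 (Fold and tie estimates).** *Let $(z,s)$ be cooperative.*

(i) *If $\eta\le\eta_F$ and a fold and a terminal contact coexist, then*
$$\sum\lambda_i\xi_i\le\alpha\mu^2\xi,\qquad\sum\beta_iA_i\le A.\tag{17}$$

(ii) *At a tie, let $x_i$ and $x$ be the axial coordinates of $P_i$ and $E$, measured from the center of the rim. If $\eta\le\eta_T$, then*
$$\sum\lambda_i(r_i'-|x_i|)\le\mu(\mu s-|x|).\tag{18}$$

The proofs are in Appendices A and B. The first inequality in (17) says that the terminal contact survives when everyone heads for the fold. Inequality (18) says that a tie survives when the evader runs along the axis. The next lemma shows that these estimates control every other heading.

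### 4.4. A pursuer response to every heading

**Lemma 6 (Simultaneous protection).** *Let $\eta\le\eta_*$, and let $(z,s)$ be cooperative. For every heading $e$, there are headings $u_1,u_2$ that satisfy (9) at all contacts.*

*Proof.* If there is only one contact, let each pursuer follow its normal at that contact. By Lemma 4, three cases remain.

*A fold and one terminal contact.* Let $\varphi$ be the angle between $e$ and $e_L$. If $\varphi\ge\Delta$, take $u_i=n_i$. Then (12) is trivial, and (11) follows from (17).

Otherwise put $y=\sin(\varphi/2)/\sin(\Delta/2)\in[0,1)$. Take $u_i$ on the arc from $n_i'$ to $n_i$, at the angle $\psi_i$ from $n_i'$ given by $\sin(\psi_i/2)=y\sin(\Delta_i/2)$. Then (11) is the first inequality of (17) multiplied by $y^2$.

The subtraction formula for the sine gives $\sin^2\frac{\Delta_i-\psi_i}2=f(A_i)$ and $\sin^2\frac{\Delta-\varphi}2=f(A)$, where
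$$f(A)=\frac{(1-y^2)^2A}{(k+y)^2},\qquad k=\sqrt{1+(1-y^2)A}.$$
The derivative $f'(A)=(1-y^2)^2(y+1/k)/(k+y)^3$ is positive and decreasing. Jensen's inequality and (17) give $\sum\beta_if(A_i)\le f(A)$. This implies (12), since the angle between $e$ and $e_F$ is at least $\Delta-\varphi$.

*A tie without a fold.* The headings $e_L$ toward the rim split the unit sphere into two caps, whose poles are the two directions of the axis. Let $e$ lie in the cap with pole $p$ and angular radius $\Theta$. Write $e=\cos\varphi\,p+\sin\varphi\,g$, with $0\le\varphi\le\Theta$ and $g$ a unit vector orthogonal to the axis.

Choose poles $p_i\in\{p,-p\}$, and let $\Theta_i$ be the angle between $p_i$ and $n_i'$. Put $G=\tan^2(\Theta/2)$ and $G_i=\tan^2(\Theta_i/2)$. Define
$$y=\frac{\tan(\varphi/2)}{\sqrt G}\in[0,1],\qquad\tan\frac{\psi_i}2=y\sqrt{G_i},\qquad u_i=\cos\psi_i\,p_i+\sin\psi_i\,g.$$
At the rim point in the direction $g'$, stereographic projection gives
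$$1-e_L\cdot e=\frac{(1-\cos\Theta)|g'-yg|^2}{1+y^2G},\qquad 1-n_i'\cdot u_i=\frac{(1-\cos\Theta_i)|g'-yg|^2}{1+y^2G_i}.$$
So (11) holds on the whole rim if
$$\sum\lambda_ir_i'(1-\cos\Theta_i)\,\frac{1+y^2G}{1+y^2G_i}\le\mu^2s(1-\cos\Theta).\tag{19}$$
Each fraction equals $[\cos^2\frac\varphi2+(G_i/G)\sin^2\frac\varphi2]^{-1}$, which is convex in $\sin^2\frac\varphi2$. It is therefore enough to check $y=0$ and $y=1$.

At $y=1$, (19) is equivalent to $\sum\lambda_ih^2/r_i'\le h^2/s$, which holds because $r_i'>s$. At $y=0$, choose the poles so that $p_i\cdot n_i'\ge0$. Then (19) follows from (18).

*A tie and a fold.* Now $e_F$, $n_1$ and $n_2$ are parallel to the axis. In the cap with pole $e_F$, use the same construction with $p_i=n_i$. The case $y=0$ of (19) is then the first inequality of (17). In the other cap, choose the poles as before. Thus (11) holds for every $e$.

Inequality (12) is trivial for $e=-e_F$. Otherwise put $\hat y=\tan(\tfrac12\angle(e,e_F))/\sqrt A$. We claim that
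$$\tan\big(\tfrac12\angle(u_i,n_i)\big)\le\hat y\sqrt{A_i}.$$
In the first cap this is an equality. In the second cap, $\hat y=1/y\ge1$, and the left-hand side is $\hat y\sqrt{A_i}$ if $p_i=-n_i$ and $y\sqrt{A_i}$ if $p_i=n_i$. This proves the claim.

The function $A\mapsto\hat y^2A/(1+\hat y^2A)$ is concave and nondecreasing. Jensen's inequality and (17) now give (12). ∎

## 5. The value for every initial state

**Theorem 2 (Sharp threshold).** *Let $n\ge2$ and $\mu>1$, and let two pursuers have unit speed and imbalance $\eta$.*

(i) *If $\eta\le\eta_*(\mu)$, then $V_P=V_E=U$ at every state.*

(ii) *If $\eta>\eta_*(\mu)$, there is a collinear state at which $V_P<U$ and $V_E<U$.*

For $0<\delta<R_2$, with $\gamma$ and $c_i$ as in (4), define
$$T_\delta(z)=\max\{U^\gamma(p_1,p_2,E):\ |p_i-P_i|\le c_i\}.\tag{20}$$
The maximum exists by upper semicontinuity.

**Theorem 3 (Delay and positional play).** *In the setting of Theorem 2, let $\eta\le\eta_*(\mu)$ and $0<\theta\le\delta<R_2$. At every state, a $(\theta,\delta)$-rule guarantees $t_f\ge T_\delta(z)$, and $T_\delta(z)\to U(z)$ as $\delta\to0$.*

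*For $\theta=\delta$, the following positional rule gives this guarantee. At each sampling time, choose a maximizer $p$ in (20) for the current state. During the next step, move pursuer $i$ to $P_i+(\delta/c_i)(p_i-P_i)$ along at most two segments.*

### 5.1. Preserving the budget

**Lemma 7 (One step).** *Let $\eta\le\eta_*$, $U(z)\ge s>t>0$, and $|E'-E|\le\mu t$. Then there are $P_i'\in B(P_i,t)$ with $U(P_1',P_2',E')\ge s-t$.*

*Proof.* We first claim the following for any pair $(z,s)$ with $s>0$ and $W(z,s)\ge0$. For every $e$ there are relaxed headings with
$$W(z_\varepsilon,s-\varepsilon)\le W(z,s)+o(\varepsilon).$$
Adding $W(z,s)$ to both radii does not increase $\eta$, so we may assume that $W(z,s)=0$. If pursuer $i$ suffices, take $u_i=e$. In common view, use the relaxed responses of Theorem 1 and Proposition 1(ii). Otherwise use Lemmas 3 and 6. This proves the claim.

Fix $e$, and consider the continuous function
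$$g(t)=\min\{W(P_1',P_2',E+\mu te,s-t):\ P_i'\in B(P_i,t)\}.$$
By the claim, its upper right Dini derivative is nonpositive wherever $g>0$. Since $g(0)\le0$, it follows that $g\le0$. This proves the lemma when $|E'-E|=\mu t$. Any other $E'$ is reached by two straight segments. ∎

### 5.2. The opening

Shrinking the radii can turn a fold into an early escape. As in the opening of [1], we prevent this by moving the centers toward the fold.

**Lemma 8 (Opening).** *At every state, $\liminf_{\delta\to0}T_\delta(z)\ge U(z)$.*

*Proof.* In common view, the scaling in the proof of Theorem 1 gives $T_\delta\ge\gamma U$. Otherwise let $s=U>0$ and fix $0<T<s$. If $W(z,T)<0$, the choice $p_i=P_i$ gives $T_\delta\ge T$ for small $\delta$.

Suppose that $W(z,T)=0$. Then neither pursuer suffices for the budget $s$, so $(z,s)$ is cooperative and has a fold. It also has a terminal contact, obtained as a limit of uncovered points with horizons decreasing to $U$. Thus $H>0$.

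Take $p_i=P_i+c_in_i$. For the new centers and the radii $\gamma R_i$, the identities (13) hold with $r_i-c_i$ in place of $r_i$. Suppose that $U^\gamma(p_1,p_2,E)<T$ along a sequence $\delta\to0$, and take uncovered points with horizons below $T$. They converge to the unique fold, so $(q,t)\to0$. They satisfy
$$2(r_i-c_i)\xi_i<\sigma,\qquad\sigma-mt^2\le2\mu^2\tau\xi,\qquad\xi\ge0,$$
where the last inequality follows from $e_F\cdot(Q-E)\le\mu(\tau+t)$.

Since $\beta_i>0$, these inequalities give $\sigma>0$, $|\xi_i|=O(\sigma)$, and $(H+o(1))\sigma<mt^2$. Hence $t\ne0$, $q/t$ is bounded, and $n_i\cdot q/t=1-\xi_i/t\to1$. A limit point $y$ of $q/t$ has $n_i\cdot y=1$ and $H(|y|^2-1)\le m$. This contradicts Lemma 4(ii). ∎

*Proof of Theorem 3.* The radii $\gamma R_i$ also have imbalance $\eta$, so Lemma 7 applies to $U^\gamma$. Let $p^0$ maximize (20), and obtain each $p^j$ from $p^{j-1}$ by Lemma 7. Lemma 1 gives the guarantee $T_\delta(z)$.

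For the positional rule, let $p^j$ be the maximizer chosen at time $j\delta$. One step later, pursuer $i$ is within $c_i-\delta$ of $p_i^j$. The points supplied by Lemma 7 are then within $c_i$ of the pursuers, so they are admissible in the next maximization. By induction, $U^\gamma(p^j,E(j\delta))\ge T_\delta(z)-j\delta$, and Lemma 1(i) applies.

Proposition 1 now gives $T_\delta\le U$, and Lemma 8 gives the convergence. ∎

*Proof of Theorem 2.* Part (i) follows from Theorem 3 and Proposition 1. Part (ii) is proved in Appendix C. ∎

## 6. Examples

### 6.1. Benchmark configurations

Place $N\ge2$ pursuers of unit speed and radius $R$ at equal angles on a circle of radius $d\le R$ about the evader, in the plane. The best heading bisects the angle between two neighbors. With $m=\mu^2-1$, Theorem 1 gives
$$V_P=V_E=\frac{b+\sqrt{b^2+m(R^2-d^2)}}m,\qquad b=R+\mu d\cos\frac\pi N.$$
For $R=10$, $d=5$, $\mu=2$ and $N=2$, this is the benchmark $(10+\sqrt{325})/3$ of [1]. For $N=3$ it is $5+5\sqrt2$, which exceeds the bound $R/(\mu-1)=10$ valid for two pursuers.

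Numerical evaluation of (16) shows that either mechanism can set the threshold. These rounded figures are not used in the proofs.

| $\mu$ | $\eta_F$ | $\eta_T$ | Largest admissible $R_1/R_2$ |
|---|---|---|---|
| $1.5$ | $0.596$ | $0.83$ | $3.95$ |
| $2$ | $1$ | $0.868$ | $14.1$ |

### 6.2. Three identical pursuers

**Proposition 2.** *Let $n\ge2$, $\mu>1$ and $\varepsilon>0$. For three pursuers of unit speed and radius $R$, there is a state with all $d_i\le(1+\varepsilon)R$ at which $V_P<U$ and $V_E<U$.*

*Proof.* Let $m=\mu^2-1$, let $a,g$ be orthonormal, and take $0<\tau<R/m$ and $\tau'=2R/m-\tau$. Put
$$E=0,\qquad P_1=-(R-(\mu-1)\tau)a,\qquad P_{2,3}=\pm bg,\qquad b^2=R^2+m\tau\tau'.$$
For small $\tau$, all ranges are at most $(1+\varepsilon)R$.

Pursuer 1 covers the horizons up to $\tau$. For $\tau\le T\le\tau'$ and $|Q|\le\mu T$,
$$\min_{i=2,3}|Q-P_i|^2-(R+T)^2\le\mu^2T^2+b^2-(R+T)^2=m(T-\tau)(T-\tau')\le0.$$
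Hence $U\ge\tau'$.

Let the evader run to $Q_F=\mu\tau a$. If neither pursuer 2 nor pursuer 3 senses it at time $\tau$, it keeps its heading, and $t_f\le\tau$. Otherwise we may assume that pursuer 2 senses it. Since $|Q_F-P_2|=R+\tau$, that pursuer is at the point $P_2'$ of the segment $P_2Q_F$ at distance $\tau$ from $P_2$.

The point $Q'=\mu\tau'a$ satisfies
$$|Q'-P_1|>R+\tau',\qquad|Q'-P_2'|>R+\tau'-\tau,\qquad|Q'-P_3|=R+\tau'.$$
The middle inequality is strict because $P_2'$ is not on the segment $P_2Q'$. Rotate $Q'$ slightly about $Q_F$ toward $g$. All three relations become strict inequalities, and the distance from $Q_F$ is unchanged.

By continuity, the evader has a continuation that escapes by a fixed time $T<\tau'$, whatever the pursuers do. ∎

## 7. Conclusions and open problems

The geometric escape time is the value for every team that starts in common view. For two pursuers of equal speed, it is the value at all states exactly up to the imbalance $\eta_*(\mu)$. In both cases the guarantee is stable under sampling and delay. Without common view, it fails in general already for three identical pursuers.

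The following questions are not settled here.

1. *Unequal speeds outside common view.* Lemma 4 uses equal speeds, and we do not know the corresponding threshold for a general pair.
2. *The value where the formula fails.* Theorem 2(ii) and Proposition 2 give strict inequalities but not the value.
3. *The cost of delay for pairs.* Theorem 3 gives a guarantee for each $\delta$ and its convergence, but no rate outside common view.
4. *Attainment by the evader.* The question of [1] about exactly optimal evader policies in its limiting cells remains open.

## Appendix A. Proof of Lemma 5(i)

*A consequence of $\eta\le\eta_F$.* Put $J_k=r_1^{-k}+r_2^{-k}$, $\bar R=(R_1+R_2)/2$, $S=\bar R+\tau$ and $\nu=\beta_1-\beta_2$. Note that $|\nu|\le|\sum\beta_in_i|=1/\mu$. With the weights held fixed,
$$\frac{2H}{J_1}=S-\frac{\eta^2\bar R^2}S-\mu^2\tau+\frac{\mu^2\nu\eta\bar R\tau}S,\qquad \frac{\partial}{\partial\tau}\frac{2H}{J_1}=-m+(\eta^2+\mu^2\nu\eta)\frac{\bar R^2}{S^2}.\tag{A.1}$$
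The derivative is at most $-m+\eta^2+\mu\eta\le0$. Computing it instead from (14), we obtain
$$\frac{HJ_2}{J_1}\le\mu^2\sum\frac{\beta_iR_i}{r_i^2}.\tag{A.2}$$
At the terminal contact, $\xi_i=\sigma/(2r_i)$, so $\xi_1\le\xi\le\xi_2$.

*The first inequality.* Equation (10) reads
$$(\alpha-1)q=\omega_1n_1+\omega_2n_2,\qquad\omega_i=\lambda_ir_i-\alpha\mu^2\tau\beta_i.$$
Taking the scalar product with $n_1-n_2$ gives
$$(\omega_1-\omega_2)(1-n_1\cdot n_2)=(\alpha-1)(\xi_2-\xi_1)\ge0.$$
Also $\sum\omega_i/r_i=1-\alpha(1-H)\le H$. Since $\omega_1\ge\omega_2$ and $r_1\ge r_2$,
$$\sum\frac{\omega_i}{r_i^2}\le\frac{J_2}{J_1}\sum\frac{\omega_i}{r_i}\le\frac{HJ_2}{J_1}\le\alpha\mu^2\sum\frac{\beta_iR_i}{r_i^2}.$$
Adding $\alpha\mu^2\tau\sum\beta_i/r_i^2$ gives $\sum\lambda_i/r_i\le\alpha\mu^2\sum\beta_i/r_i$. Multiplying by $\sigma/2$ gives the first inequality of (17).

*The second inequality.* Put $D_i=2r_i'-\xi_i>0$ and $D=2s-\xi>0$, so that $A_i=\xi_i/D_i$ and $A=\xi/D$. Then
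$$D\Big(A-\sum\beta_iA_i\Big)=\sum\frac{\beta_i\xi_i^2(2R_i+\xi-\xi_i)}{\xi_iD_i}.$$
The numerator with $i=1$ is positive. Moreover $\xi_iD_i=|q|^2-(t-\xi_i)^2$, so (15) gives
$$\xi_2D_2-\xi_1D_1=(\xi_2-\xi_1)(2t-\xi_1-\xi_2)\ge0.$$
It therefore suffices to show that the sum of the numerators is nonnegative, that is,
$$2\sum\beta_iR_i\xi_i^2\ge\beta_1\beta_2(\xi_1+\xi_2)(\xi_2-\xi_1)^2.\tag{A.3}$$

From $H\sigma=mt^2$ and $\xi_1+\xi_2=\sigma J_1/2$ we get $2H/J_1=mt^2/(\xi_1+\xi_2)$. From $|\sum\beta_in_i|=1/\mu$ we get $m/\mu^2=2\beta_1\beta_2(1-n_1\cdot n_2)$. Hence (A.2) yields
$$2\sum\beta_iR_i\xi_i^2\ge\beta_1\beta_2\cdot2t\cdot t(1-n_1\cdot n_2)\,\frac{\xi_1^2+\xi_2^2}{\xi_1+\xi_2}.$$
By (15), both $2t$ and $t(1-n_1\cdot n_2)$ are at least $\xi_1+\xi_2$. Since $\xi_1^2+\xi_2^2\ge(\xi_2-\xi_1)^2$, this proves (A.3). ∎

## Appendix B. Proof of Lemma 5(ii)

Put $\rho=\mu s$. Then $r_i'^2-x_i^2=\rho^2-x^2=h^2$, $x=\sum\lambda_ix_i$, and $|x_2|\le|x_1|$.

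The function $\sqrt{h^2+y^2}-|y|$ decreases with $|y|$. So (18) is immediate unless $|x_2|<|x|<|x_1|$. In that case, orient the axis so that $x_1>x>|x_2|$. Replacing $x_2$ by $|x_2|$ does not decrease $\lambda_2=(x_1-x)/(x_1-x_2)$, and hence does not decrease the left side of (18). We may thus assume that $x_2\ge0$. The claim becomes
$$\Phi:=\sum\lambda_ir_i'+(\mu-1)x-\mu\rho\le0.$$

Fix $r_2'<\rho<r_1'$. Let $x$ vary in $[\sqrt{\rho^2-r_2'^2},\,\rho]$, with $x_i=\sqrt{x^2+r_i'^2-\rho^2}$. Then
$$\sum\lambda_ir_i'=r_2'+\frac{\rho^2-r_2'^2+(x-x_2)(x_1-x)}{r_1'+r_2'}.$$
Both $x-x_2$ and $x_1-x$ are positive, decreasing and convex in $x$. Their product is convex, and therefore so is $\Phi$. At the right endpoint, $\Phi=0$.

At the left endpoint, $x_2=0$. Scale so that $r_2'=1$, and put $k=\sqrt{(r_1'-1)/(r_1'+1)}$. Then $R_2=1-\rho/\mu$, so $1<\rho<\mu$. Also $\sum\lambda_ir_i'=1+kx$ and $R_1-R_2=2k^2/(1-k^2)$. Consequently
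$$\Phi=x\big(k-k_\mu(\rho)\big),\qquad\frac1\eta=1+\Big(1-\frac\rho\mu\Big)\Big(\frac1{k^2}-1\Big).\tag{B.1}$$
By (16), $\eta\le\eta_T$ implies $k\le k_\mu(\rho)$. So $\Phi\le0$ at both endpoints, and hence throughout. ∎

## Appendix C. Proof of Theorem 2(ii)

In both constructions the evader holds one heading for a fixed time and then chooses a second heading from the observed state. Such a policy bounds both $V_P$ and $V_E$. Let $a$ be a unit vector.

### C.1. Failure at a fold: $\eta>\eta_F$

Take $\beta_{1,2}=(1\pm1/\mu)/2$, and put $\Lambda(\tau)=4H/(mJ_1)$. By (A.1), $\Lambda'(0)=2(\eta^2+\mu\eta-m)/m>0$. Fix a small $\tau>0$ with $\Lambda(\tau)>\Lambda(0)>0$, and set
$$P_1=-r_1a,\qquad P_2=r_2a,\qquad E=-\mu\tau a.$$
The identities (13) hold with $Q_F=0$ and $n_1=e_F=-n_2=a$.

Pursuer 1 covers the horizons up to $\tau$. An uncovered point at horizon $\tau+t$, $t>0$, satisfies $2t=\xi_1+\xi_2<\sigma J_1/2$ and $H\sigma<mt^2$. Hence $t>\Lambda(\tau)$, and so $U\ge\tau+\Lambda(\tau)$.

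Let the evader follow $a$. Pursuer 2 cannot sense it before time $\tau$, and pursuer 1 cannot sense it afterward. Thus $t_f\le\tau$ unless both sense it at time $\tau$. This forces the state $(-R_1a,R_2a,0)$, which is our configuration with $\tau=0$.

From that state, every horizon $t>\Lambda(0)$ is uncovered. Indeed, choose $q$ with $|q|=\mu t$ and $\xi_i=2t/(R_iJ_1)$, which is possible because these numbers are positive and add up to $2t$. Then $\sigma=mt^2>2R_i\xi_i$. Therefore $V_P,V_E\le\tau+\Lambda(0)<U$.

### C.2. Failure at a tie: $\eta_T<\eta\le\eta_F$

The game is invariant under scaling, so only the imbalance matters. For $1<\rho<\mu$, take $s=\rho/\mu$ and $R_2=1-s$, and choose $R_1$ to give the imbalance $\eta$. Put
$$P_2=0,\qquad P_1=x_1a,\qquad E=xa,\qquad x_1=\sqrt{r_1'^2-1},\qquad x=\sqrt{\rho^2-1}.$$
With $\lambda_1=x/x_1=1-\lambda_2$, the identities (B.1) hold.

Since $\eta>\eta_T$, we have $\Phi>0$ for some $\rho$, while $\Phi<0$ near $\rho=1$. Let $\rho_0$ be the infimum of the set where $\Phi>0$. At $\rho_0$ we have $\Phi=0$. With $g=\rho-x\in(0,1)$, this gives
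$$2x=\frac1g-g,\qquad2\rho=\frac1g+g,\qquad x(1-k)=1-\mu g>0.\tag{C.1}$$

*Step 1: $g<1/2$ at $\rho_0$.* Suppose that $g\ge1/2$, so that $\mu<2$. With $y=\mu-\rho>0$, (C.1) gives $k=1-g+yg/x$. The inequality of arithmetic and geometric means then gives $k^2\ge8g^2y/(1+g)$. Since
$$8g^2(2-\rho)-(1+g)=(2g-1)(1+7g-2g^2)\ge0,$$
we get $y/k^2\le2-\rho$. By (B.1), $1/\eta\le2/\mu$. Then $\eta^2+\mu\eta\ge3\mu^2/4>m$, contrary to $\eta\le\eta_F$.

*Step 2: $U\ge s$ near $\rho_0$.* Put $g_1=r_1'-x_1=(1-k)/(1+k)$. At $\rho_0$, (C.1) and Step 1 give
$$\frac{g-g_1}{\mu-1}=\frac{g(1+g)}{x(1+k)}>0,\qquad\frac{2x}{\mu+1}-\frac{g-g_1}{\mu-1}=\frac{(1+g)(1-2g)(\mu+g^{-2})}{(\mu+1)(1+k)x}>0.\tag{C.2}$$
The first inequality shows that $x<x_1$, so both weights are positive near $\rho_0$.

Pursuer 1 covers the horizons up to $s-(g-g_1)/(\mu-1)$. For $Q\in B(E,\mu T)$,
$$\sum\lambda_i\big(|Q-P_i|^2-(R_i+T)^2\big)\le\mu^2T^2+\sum\lambda_i\big(d_i^2-(R_i+T)^2\big)=m(T-s)(T-s+L),$$
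where $L=2((\mu-1)x-\Phi)/m$. So the nonnegative horizons in $[s-L,s]$ are covered as well.

At $\rho_0$ we have $L=2x/(\mu+1)$, and by (C.2) the two ranges of horizons overlap strictly. We can therefore fix a nearby $\rho$ with $\Phi>0$ and $U\ge s$.

*Step 3: an earlier escape.* The evader follows $e=-a$ for a short time $\varepsilon$. Let $\varepsilon u_i$, with $|u_i|\le1$, be the displacements of the pursuers. Averaging over two antipodal rim points shows that one of them, $Q'$, satisfies
$$\sum\lambda_ir_i'(1-n_i'\cdot u_i)-\mu\rho(1-e_L\cdot e)\ge\sum\lambda_i(r_i'-x_i)-\mu(\rho-x)=\Phi.$$

Put $c=\Phi/(2r_1')$. The normals at $Q'$ are independent, so there is a vector $q$, bounded uniformly in $u$, with $n_i'\cdot(q-u_i)=c-1$ for both $i$. The point $Q'+\varepsilon q$ is at distance at least $R_i+(s-\varepsilon)+c\varepsilon$ from the new position of pursuer $i$.

Since $\rho e_L=\sum\lambda_ir_i'n_i'$, we also have, uniformly in $u$,
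$$\mu(s-\varepsilon)-|Q'+\varepsilon q-E-\mu\varepsilon e|\ge\frac{\varepsilon\Phi}{2\rho}-O(\varepsilon^2).$$
For a fixed small $\varepsilon$, the evader therefore reaches $Q'+\varepsilon q$ by time $s$, and on arrival each range exceeds $R_i$ by at least $c\varepsilon$. Ranges change at rate at most $\mu+1$. Hence
$$V_P,V_E\le s-\frac{c\varepsilon}{\mu+1}<U.\qquad∎$$
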